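# Low rank recovery of separable density matrices: exact rates and the cost of convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimation of a separable density matrix of rank at most $r$ on $\mathbb C^d\otimes\mathbb C^d$ from $n$ random Pauli measurements is considered, $d$ being a power of 2. For the squared Hilbert–Schmidt loss, both the minimax risk and the maximal risk of Koltchinskii's modified least squares estimator over the separable states are found, up to numerical constants, for all $r$ and $n$. The two differ: for $r\le d$ and $n\ge r^5d^3$, they are of orders $rd^3/n$ and $r^2d^3/n$. No convex unitarily invariant penalty, even a data-driven one, improves the rate of the estimator. For systems with arbitrarily many parts, the risk is at most cubic in the rank, and an example with $n\to\infty$ rules out every exponent below $5/2$.

## 1. Introduction

Let $d\ge2$ be a power of 2, let $k\ge2$ and $m=d^k$, and identify $\mathbb C^m$ with $(\mathbb C^d)^{\otimes k}$. Write $\mathbb H_m$ for the Hermitian $m\times m$ matrices and $\mathcal S\subset\mathbb H_m$ for the density matrices. Let $\mathcal X$ be the set of unit *product vectors* $x_1\otimes\dots\otimes x_k$, and put

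$$\mathbb D:=\mathrm{conv}\{xx^*:x\in\mathcal X\},\qquad \mathbb D_r:=\{S\in\mathbb D:\mathrm{rank}(S)\le r\},\quad 1\le r\le m.$$

The elements of $\mathbb D$ are the *separable* (unentangled) states of a system with $k$ parts.

The data are i.i.d. couples $(X_j,Y_j)$, $j\le n$. Here $X_j$ is uniform on the $m^2$ tensor products of Pauli matrices, normalized so that $X_j^2=I$. The outcome $Y_j=\pm1$ of its measurement in the unknown state $\rho$ satisfies $\mathbb E(Y_j|X_j)=\mathrm{tr}(\rho X_j)$. In this model, the estimator of Koltchinskii [8] is a Hilbert–Schmidt projection:

$$\hat\rho:=\mathrm{argmin}_{S\in\mathbb D}\|S-Z\|_2^2,\qquad Z:=\frac mn\sum_{j=1}^nY_jX_j. \tag{1.1}$$

It is shown in [8] that, with any closed convex subset of $\mathcal S$ containing $\rho$ in the role of $\mathbb D$, the squared error at a state of rank $r$ is, with high probability, at most of order

$$\frac{rm^2\log(2m)}{n}\ \bigwedge\ m\sqrt{\frac{\log(2m)}n}. \tag{1.2}$$

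So the estimator benefits from low rank although it involves no penalty. When the constraint set is all of $\mathcal S$, only the logarithms can be improved, by the lower bounds of Koltchinskii and Xia [9]; see also Flammia et al [4], Xia and Koltchinskii [16] and Guţă et al [5].

Bound (1.2) does not depend on the constraint set. We ask how far it can be improved for a smaller set, and whether regularization is still unnecessary there. For separable states with $k=2$, both questions are answered completely. Put

$$\varepsilon:=\sqrt{d^3/n},\qquad M:=r+r^2/d,\qquad N:=r(r\wedge d),$$

$$\varphi:=M\varepsilon^2\wedge\varepsilon\wedge1,\qquad \Phi:=N\varepsilon^2\wedge r^{1/3}\varepsilon^{4/3}\wedge\varepsilon\wedge1. \tag{1.3}$$

We prove (Corollary 2, Theorems 3 and 4) that, up to numerical constants,

$$\inf_{\check\rho}\sup_{\rho\in\mathbb D_r}\mathbb E\|\check\rho-\rho\|_2^2\asymp\varphi,\qquad \sup_{\rho\in\mathbb D_r}\mathbb E\|\hat\rho-\rho\|_2^2\asymp\varphi+\Phi, \tag{1.4}$$

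the infimum being over all estimators. For $r\le d$, the rates are as follows.

| Sample size | Minimax risk | Maximal risk of $\hat\rho$ |
|---|---|---|
| $d^3\le n\le r^2d^3$ | $\sqrt{d^3/n}$ | $\sqrt{d^3/n}$ |
| $r^2d^3\le n\le r^5d^3$ | $rd^3/n$ | $r^{1/3}d^2n^{-2/3}$ |
| $n\ge r^5d^3$ | $rd^3/n$ | $r^2d^3/n$ |

For general $r$ and $n\ge r^2(r\wedge d)^3d^3$, bound (1.2) can be improved by its logarithm and a factor $(d/r)\vee1$, and by no more. In the same range, $\hat\rho$ misses the minimax rate by the factor $r\wedge(m/r)$, which can be as large as $\sqrt m$. The loss persists if any convex unitarily invariant penalty is added to (1.1), such as the von Neumann entropy penalty of [7]. A rank constraint removes it.

For arbitrary $k$, we bound the risk of $\hat\rho$ by $C\frac mn kd(r^3+r\log k)$. At bounded rank, this improves (1.2) exponentially in $k$. In Section 6, we show that the exponent 3 cannot be lowered below $5/2$ simultaneously for all $k$. The exact exponent for many parts is left open. All the results are statistical, and nothing is claimed about computing the estimators efficiently.

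Convex least squares is known to be suboptimal in some other problems (Chatterjee [2], Han et al [6]), and Oymak et al [12] showed limitations of convex methods for objects with several structures at once. The term $\varepsilon$ in (1.3) reflects the mean width of $\mathbb D$, studied by Aubrun and Szarek [1]. Upper bounds for structured tomography in terms of covering numbers are given by Qin et al [13]. We are not aware of earlier results giving either of the rates (1.4).

## 2. Low rank recovery of separable states

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, $\langle\cdot,\cdot\rangle$ for the inner products of $\mathbb H_m$ and $\mathbb C^m$, and $P_L$ for the orthogonal projection onto a subspace $L$. The letters $c,C$ denote positive numerical constants that may change from line to line. Let

$$\Xi:=Z-\rho,\qquad\sigma^2:=m/n.$$

By orthogonality of the Pauli matrices, $\mathbb E\Xi=0$ and, for all complex matrices $A,B$,

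$$\mathbb E\,\mathrm{tr}(\Xi A)\overline{\mathrm{tr}(\Xi B)}=\sigma^2\mathrm{tr}(AB^*)-n^{-1}\mathrm{tr}(\rho A)\overline{\mathrm{tr}(\rho B)}. \tag{2.1}$$

Fix $\rho\in\mathbb D_r$ and let $L$ be its range. Since $\rho$ is separable, $L$ has a basis of product vectors. The upper bounds rest on the fact that a product vector close to $L$ is quadratically close to a somewhat larger space.

**Lemma 1.** *There is a subspace $K\supset L$ with $\dim K\le 2rd+(k-2)r^2d$ such that*

$$|P_{K^\perp}x|\le|P_{L^\perp}x|^2,\qquad x\in\mathcal X.$$

*Proof.* We use the orthogonal telescoping familiar from tensor trains (Oseledets [10]). Split each vector of a product basis of $L$ into its first $j$ and last $k-j$ factors. Let $A_j$ and $B_j$ be the spans of the first and of the second parts. These spaces have dimension at most $r$, and

$$A_0=B_k=\mathbb C,\qquad A_k=L,\qquad A_j\subset A_{j-1}\otimes\mathbb C^d.$$

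The space $K:=\sum_{j=1}^kA_{j-1}\otimes\mathbb C^d\otimes B_j$ contains $L$ and satisfies the dimension bound.

The projections $\Pi_j:=P_{A_j}\otimes I$ decrease from $I$ to $P_L$. Let $x=x_1\otimes\dots\otimes x_k$ with unit factors, and let $x_{>j}$ be the product of its last $k-j$ factors. Then $(\Pi_{j-1}-\Pi_j)x=u_j\otimes x_{>j}$, where $u_j\in(A_{j-1}\otimes\mathbb C^d)\ominus A_j$. Hence

$$x=P_Lx+\sum_ju_j\otimes P_{B_j}x_{>j}+\sum_ju_j\otimes P_{B_j^\perp}x_{>j},\qquad\sum_j|u_j|^2=|P_{L^\perp}x|^2.$$

The first two terms belong to $K$, and the summands of the third are mutually orthogonal. Since $L\subset(\mathbb C^d)^{\otimes j}\otimes B_j$, we also have $|P_{B_j^\perp}x_{>j}|\le|P_{L^\perp}x|$. So the third term has norm at most $|P_{L^\perp}x|^2$. □

Define $\mathcal TA:=P_KAP_L+P_LAP_K-P_LAP_L$. This is an orthogonal projector in $\mathbb H_m$ of rank at most $2r\dim K$. Projectors of a similar kind were used by Yuan and Zhang [17] for the tensor nuclear norm. In place of the operator norm of $\Xi$, we use

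$$\Lambda:=\max_{Q_1,Q_2}\ \sup_{x\in\mathcal X}\frac{|\langle\Xi Q_1x,Q_2x\rangle|}{|Q_1x||Q_2x|},$$

where $Q_1,Q_2\in\{I,P_L,P_{L^\perp},P_{K^\perp}\}$ and $0/0:=0$.

**Theorem 1.** *Let $\rho\in\mathbb D_r$, $S\in\mathbb D$ and $h:=\|S-\rho\|_2$. Then $\langle\Xi,S-\rho\rangle$ is bounded above by each of*

$$\bigl(\|\mathcal T\Xi\|_2+3\sqrt r\Lambda\bigr)h,\qquad\|P_L\Xi P_L\|_2\,h+3r^{1/4}\Lambda h^{1/2},\qquad2\Lambda. \tag{2.2}$$

*Consequently,*

$$\|\hat\rho-\rho\|_2^2\le C\min\bigl(\|\mathcal T\Xi\|_2^2+r\Lambda^2,\ \ \|P_L\Xi P_L\|_2^2+r^{1/3}\Lambda^{4/3},\ \ \Lambda\bigr). \tag{2.3}$$

*Proof.* Write $S=\int xx^*\mu(dx)$ for a probability measure $\mu$ on $\mathcal X$. Then $|\langle\Xi,S\rangle|\le\Lambda$, and likewise for $\rho$. This gives the third bound. Next,

$$\int|P_{L^\perp}x|^2\mu(dx)=\langle P_L,\rho-S\rangle\le\sqrt r\,h. \tag{2.4}$$

For $A=xx^*$ with $x\in\mathcal X$, we have

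$$A-\mathcal TA=P_{K^\perp}AP_L+P_LAP_{K^\perp}+P_{L^\perp}AP_{L^\perp},$$

so Lemma 1 gives $|\langle\Xi,A-\mathcal TA\rangle|\le3\Lambda|P_{L^\perp}x|^2$. Since $S-\rho=\mathcal T(S-\rho)+(S-\mathcal TS)$, the first bound follows from (2.4).

Similarly, $|\langle\Xi,A-P_LAP_L\rangle|\le3\Lambda|P_{L^\perp}x|$. Together with (2.4) and Jensen's inequality, this gives the second bound.

Finally, projection onto a convex set containing $\rho$ satisfies $\|\hat\rho-\rho\|_2^2\le\langle\Xi,\hat\rho-\rho\rangle$. Solving the three resulting inequalities yields (2.3). □

## 3. A Bernstein type inequality for polynomial families of matrices

The ratios defining $\Lambda$ can vary very quickly where their denominators are small. We therefore need a bound that uses only the degree of a parametrization. Covering numbers of polynomial images were bounded by Zhang and Kileel [18], with a logarithm of the ambient dimension. To avoid this logarithm, we combine the random separation argument of Dudley [3] with the following theorem of Warren [15]: if $\ell\ge p$, then $\ell$ real polynomials of degree at most $q$ in $p$ variables realize at most $(4eq\ell/p)^p$ sign vectors in $\{\pm1\}^\ell$.

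**Theorem 2.** *Let $f$ be a polynomial map of degree at most $q$ from $\mathbb R^p$ into the complex $m\times m$ matrices of rank at most $\nu$, where $p,q\ge1$. With $D:=p\log(2q)$,*

$$\mathbb E^{1/4}\sup_{y:f(y)\ne0}\frac{|\mathrm{tr}(\Xi f(y))|^4}{\|f(y)\|_2^4}\le C\bigl(\sigma\sqrt D+\sigma^2\sqrt\nu\,D\bigr).$$

*Proof.* Let $\mathcal F:=\{f(y)/\|f(y)\|_2:f(y)\ne0\}$, regarded as a subset of a real Euclidean sphere. Suppose it contains $J\ge2$ points at mutual distances at least $\delta$, where $\delta\le1$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. Take

$$\ell:=p\vee\lceil2\pi\delta^{-1}\log J\rceil$$

independent hyperplanes. Since $\binom J2e^{-\ell\delta/\pi}<1$, there are $\ell$ linear forms on which the $J$ points have distinct sign vectors in $\{\pm1\}^\ell$. Apply Warren's theorem to the compositions of these forms with $f$. For $z:=p^{-1}\log J$, it gives $e^z\le4eq(1+2\pi z/\delta)$. Thus

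$$\log J\le Cp\log(2q/\delta). \tag{3.1}$$

If $\mathrm{rank}(A)\le2\nu$, the variable $mY_1\mathrm{tr}(X_1A)$ is bounded by $m\sqrt{2\nu}\|A\|_2$ and has second moment $m\|A\|_2^2$. By the scalar Bernstein inequality, with probability at least $1-4e^{-u}$,

$$|\mathrm{tr}(\Xi A)|\le C\|A\|_2(\sigma\sqrt u+\sigma^2\sqrt\nu\,u). \tag{3.2}$$

Now chain along maximal $2^{-j}$-separated subsets of $\mathcal F$, $j\ge0$, starting from the zero matrix. By (3.1), there are at most $e^{CD(j+1)}$ links at level $j$. Each has rank at most $2\nu$ and norm at most $3\cdot2^{-j}$. By (3.2) and the union bound, the maximum over these links has $L_4$-norm at most

$$C2^{-j}(j+1)(\sigma\sqrt D+\sigma^2\sqrt\nu D).$$

Summation over $j$ proves the result. □

## 4. Applications to upper bounds

For general $k$, put $\varepsilon^2:=\frac12\sigma^2kd\log_2k$. For $k=2$, this agrees with Section 1. Apply Theorem 2 to the maps $(x_1,\dots,x_k)\mapsto Q_1x(Q_2x)^*$, with $p=2kd$, $q=2k$ and $\nu=1$. Using also (2.1), we get, for $\varepsilon\le1$,

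$$\mathbb E\Lambda^4\le C\varepsilon^4,\qquad\mathbb E\|P_L\Xi P_L\|_2^2\le\sigma^2r^2,\qquad\mathbb E\|\mathcal T\Xi\|_2^2\le2\sigma^2r\dim K. \tag{4.1}$$

The squared distance between two states never exceeds 2, which covers the case $\varepsilon>1$. So Theorem 1 has the following consequence.

**Corollary 1.** *Let $\kappa:=m\wedge(2rd+(k-2)r^2d)$. For all $\rho\in\mathbb D_r$,*

$$\mathbb E\|\hat\rho-\rho\|_2^2\le C\min\bigl(\sigma^2r\kappa+r\varepsilon^2,\ \ \sigma^2r^2+r^{1/3}\varepsilon^{4/3},\ \ \varepsilon,\ \ 1\bigr).$$

Let $\tilde\rho$ be a point of the compact set $\mathbb D_r$ closest to $Z$. Here and below, minimizers are chosen measurably.

**Corollary 2.** *Let $k=2$. For all $\rho\in\mathbb D_r$,*

$$\mathbb E\|\hat\rho-\rho\|_2^2\le C(\varphi+\Phi),\qquad\mathbb E\|\tilde\rho-\rho\|_2^2\le C\varphi.$$

*Proof.* The first bound follows from Corollary 1, because $\sigma^2r\kappa\le2N\varepsilon^2$ and $\sigma^2r^2\le M\varepsilon^2$.

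For the second, note that $\|\tilde\rho-\rho\|_2^2\le2\langle\Xi,\tilde\rho-\rho\rangle\le4\Lambda$. Thus the risk is at most $C(\varepsilon\wedge1)$, which suffices unless $M\varepsilon\le1$.

Suppose $M\varepsilon\le1$. Every element of $\mathbb D_r$ has the form $UAU^*$, where $A\in\mathbb H_r$ and the $r$ columns of $U$ are product vectors. Apply Theorem 2 to $UAU^*-\rho$, with $p=4rd+r^2\le4Md$, $q=5$ and $\nu=2r$. It bounds the risk by $CM\varepsilon^2(1+rM\varepsilon^2)$, and $rM\varepsilon^2\le(M\varepsilon)^2\le1$. □

## 5. Lower bounds for systems with two parts

In this section, $k=2$, so that $\varepsilon^2=d\sigma^2$.

**Theorem 3.** *For all $n,r$ and every estimator $\check\rho$,*

$$\sup_{\rho\in\mathbb D_r}\mathbb E\|\check\rho-\rho\|_2^2\ge c\varphi.$$

*Proof.* As in [9], we use states whose measurement outcomes are far from deterministic. Call $S$ *regular* if $|\mathrm{tr}(SX)|\le0.8$ for all Pauli products $X\ne I$. The Kullback–Leibler divergence between two laws on $\{\pm1\}$ with means $\alpha,\alpha'$ is at most $(\alpha-\alpha')^2/(1-\alpha'^2)$. Hence, for regular $S,S'$, the divergence between the laws of the data is at most $3\sigma^{-2}\|S-S'\|_2^2$.

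Call $J\ge1$ *admissible* if, for each $h\in(0,0.1]$, the set $\mathbb D_r$ contains at least $2\vee e^{cJd}$ regular states with all mutual squared distances between $ch^2/J$ and $Ch^2/J$. Take $h$ to be a small numerical multiple of $J\varepsilon\wedge1$. The standard testing bounds (Tsybakov [14], Theorems 2.2 and 2.5) then show that the maximal risk is at least

$$c\,(J\varepsilon^2\wedge J^{-1}). \tag{5.1}$$

We give three constructions. Let $v_0\in\mathbb C^d$ be a tensor power of the qubit state with Bloch vector $(1,1,1)/\sqrt3$, and let $v:=v_0\otimes v_0$. Then $|\langle Xv,v\rangle|\le1/\sqrt3$ for $X\ne I$. Consequently, $\frac12(vv^*+S)$ is regular for every state $S$.

(a) Take a $1/2$-separated set $\mathcal W$ of at least $2\vee e^{cd}$ unit vectors orthogonal to $v_0$. For $w\in\mathcal W$, let $B_w$ be the projection onto $\sqrt{1-h^2}\,v_0+hw$. Then $\|B_w-B_{w'}\|_2\asymp h$ for $w\ne w'$. The states $v_0v_0^*\otimes B_w$ are regular, since their nuclear distance from $vv^*$ is $2h$. So $J=1$ is admissible.

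(b) For an integer $1\le J\le(r-1)\wedge d$, consider

$$\frac12vv^*+\frac1{2J}\sum_{i\le J}e_ie_i^*\otimes B_{w_i},$$

where $e_1,\dots,e_d$ is the standard basis. Let $(w_i)$ range over a code in $\mathcal W^J$ with relative distance at least $1/4$ and at least $2\vee|\mathcal W|^{cJ}$ words. Such a code exists by the Gilbert–Varshamov bound. This shows that $J$ is admissible.

(c) There is a set $\mathcal A\subset\mathbb H_d$ of at least $2\vee e^{cd^2}$ contractions at mutual Hilbert–Schmidt distances at least $c\sqrt d$. Indeed, at least half of the symmetric sign matrices have operator norm at most $C\sqrt d$; select a code among them greedily and rescale. For an integer $2\le a\le(r-1)/d$, consider

$$\frac12vv^*+\frac1{4a(a-1)d}\sum_{i<j\le a}\ \sum_{\pm}(e_i\pm e_j)(e_i\pm e_j)^*\otimes(I\pm hA_{ij}).$$

These are separable states of rank at most $ad+1\le r$. Let $(A_{ij})$ range over a code in $\mathcal A^{\binom a2}$ as in (b). We obtain at least $2\vee e^{ca^2d^2}$ states with mutual squared distances of order $h^2/(a^2d)$. So $J=a^2d$ is admissible.

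The admissible values just listed start at 1, consecutive ones have ratio at most 4, and the largest is at least $cM$. Use (5.1) with the largest of them not exceeding $1\vee\varepsilon^{-1}$. □

We now come to the main result. Call a continuous convex function $F:\mathcal S\to\mathbb R$ a *spectral penalty* if $F(USU^*)=F(S)$ for all unitary $U$. Examples are $0$, $\lambda\|S\|_p^p$ and $\lambda\,\mathrm{tr}(S\log S)$, with $\lambda\ge0$ and $p\ge1$. Put

$$\hat\rho_F:=\mathrm{argmin}_{S\in\mathbb D}\bigl[\|S-Z\|_2^2+F(S)\bigr].$$

**Theorem 4.** *For all $n,r$ and every spectral penalty $F$, which may depend on the data,*

$$\sup_{\rho\in\mathbb D_r}\mathbb E\|\hat\rho_F-\rho\|_2^2\ge c(\varphi+\Phi).$$

*Proof.* By Theorem 3, we may assume that $\Phi>\varphi$. By (1.3), this forces $\varphi=M\varepsilon^2<\varepsilon$, and hence $r\varepsilon<1$. It follows that

$$\Phi=N\varepsilon^2\wedge r^{1/3}\varepsilon^{4/3}\le\varepsilon,\qquad r^2\sigma^2\le\Phi,\qquad r\Phi\le1. \tag{5.2}$$

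Let $s:=r\wedge d$ and $a:=1\vee\lfloor r/(2d)\rfloor$. Then $a\le d/2$, $r/4\le as\le r$ and $as^2\ge N/4$. Let $\Pi$ be a projection of rank $a$ in $\mathbb C^d$, and let $db$ be the uniform probability measure on the unit sphere of $\mathbb C^s\subset\mathbb C^d$. The target state will be

$$\rho:=\frac1a\int\Pi\otimes bb^*\,db=\frac{\Pi\otimes P_{\mathbb C^s}}{as}. \tag{5.3}$$

*Step 1: a separable state that fits the noise.* Separability is preserved if $\Pi$ is rotated differently for each $b$. Define the $d\times d$ matrices

$$\Xi_b:=(I\otimes b^*)\Xi(I\otimes b),\qquad\Gamma_b:=(I-\Pi)\Xi_b\Pi,\qquad\Omega_b:=\Gamma_b-\Gamma_b^*.$$

Then $\|\Gamma_b\|\le\|\Xi_b\|\le\Lambda$ and $\mathrm{rank}(\Gamma_b)\le a$. For $\tau>0$, set

$$S_\tau:=\frac1a\int e^{\tau\Omega_b}\Pi e^{-\tau\Omega_b}\otimes bb^*\,db,\qquad V:=S_\tau-\rho.$$

Clearly, $S_\tau\in\mathbb D$ and $\|S_\tau\|\le1/(as)$.

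The first and second derivatives of $e^{\tau\Omega_b}\Pi e^{-\tau\Omega_b}$ in $\tau$ are unitary conjugates of $\Gamma_b+\Gamma_b^*$ and $2(\Gamma_b\Gamma_b^*-\Gamma_b^*\Gamma_b)$, respectively. The first has nuclear norm at most $2a\Lambda$. Since $\langle\Xi,A\otimes bb^*\rangle=\mathrm{tr}(\Xi_bA)$, we get

$$|\langle\Xi,V\rangle|\le2\tau\Lambda^2. \tag{5.4}$$

By Taylor's formula, $V=\tau H+R$, where

$$H:=\frac1a\int(\Gamma_b+\Gamma_b^*)\otimes bb^*\,db,\qquad R:=\frac1a\int R_b\otimes bb^*\,db,$$

and $\|R_b\|_p\le(2a)^{1/p}\tau^2\Lambda^2$ for $p=1,2$. Recall that, for a unit vector $b'\in\mathbb C^s$,

$$\int|\langle b,b'\rangle|^2db=\frac1s,\qquad\int|\langle b,b'\rangle|^4db=\frac2{s(s+1)}.$$

The remainder therefore satisfies

$$|\langle\Xi,R\rangle|\le2\tau^2\Lambda^3,\qquad\|R\|_2^2=\frac1{a^2}\iint\langle R_b,R_{b'}\rangle|\langle b,b'\rangle|^2db\,db'\le\frac{2\tau^4\Lambda^4}{as}.$$

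The entries of $\Gamma_b$, in a basis adapted to $\Pi$, have the form $\mathrm{tr}(\Xi A)$ with $\mathrm{tr}(\rho A)=0$. So (2.1) gives

$$\mathbb E\,\mathrm{tr}(\Gamma_b\Gamma_{b'}^*)=a(d-a)\sigma^2|\langle b,b'\rangle|^2.$$

Using also $\Gamma_b\Gamma_{b'}=0$, we obtain

$$\mathbb E\langle\Xi,H\rangle=\frac2a\int\mathbb E\|\Gamma_b\|_2^2\,db\ge\varepsilon^2,\qquad\mathbb E\|H\|_2^2=\frac{4(d-a)\sigma^2}{as(s+1)}\le\frac{16\varepsilon^2}N.$$

Combining these bounds with (4.1) yields

$$\mathbb E\bigl[\langle\Xi,V\rangle-\|V\|_2^2\bigr]\ge\tau\varepsilon^2\Bigl[1-C\Bigl(\tau\varepsilon+\frac\tau N+\frac{\tau^3\varepsilon^2}r\Bigr)\Bigr].$$

Take $\tau:=c_0\Phi/\varepsilon^2$. By (5.2), the three terms in parentheses are at most $c_0$, $c_0$ and $c_0^3$. For a small enough numerical constant $c_0$,

$$\mathbb E\bigl[\langle\Xi,V\rangle-\|V\|_2^2\bigr]\ge c_0\Phi/2. \tag{5.5}$$

*Step 2: removing the penalty.* Let $h:=\|\hat\rho_F-\rho\|_2$. Average $U\hat\rho_FU^*$ over the unitaries preserving the range of $\rho$. The result has the form

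$$\bar\rho=(1-\beta_0)\rho+\beta_0I/m,\qquad\beta_0\ge0.$$

By convexity and invariance, $F(\bar\rho)\le F(\hat\rho_F)$ and $\|\bar\rho-\rho\|_2\le h$. Put $\beta:=\beta_0\wedge1$. Since $\|\rho-I/m\|_2^2=(as)^{-1}-m^{-1}\ge(2r)^{-1}$, we have

$$\beta\|\rho-I/m\|_2\le h,\qquad\beta\le\sqrt{2r}\,h. \tag{5.6}$$

Consider the separable state $S:=(1-\beta)S_\tau+\beta I/m$. We claim that $F(S)\le F(\hat\rho_F)$. If $\beta=1$, this holds because $I/m$ is the average of all unitary conjugates of $\hat\rho_F$. Suppose $\beta<1$. Every state with operator norm at most $1/(as)$, in particular $S_\tau$, is a convex combination of unitary conjugates of $\rho$. Hence $S$ is a convex combination of unitary conjugates of $\bar\rho$, and the claim follows.

The definition of $\hat\rho_F$ now implies $\|\hat\rho_F-Z\|_2\le\|S-Z\|_2$, that is,

$$h^2-2\langle\Xi,\hat\rho_F-\rho\rangle\le\|S-\rho\|_2^2-2\langle\Xi,S-\rho\rangle.$$

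Substitute $S-\rho=(1-\beta)V-\beta(\rho-I/m)$ and use (5.4) and (5.6). With $A_0:=(\rho-I/m)/\|\rho-I/m\|_2$, this gives

$$\langle\Xi,V\rangle-\|V\|_2^2\le\langle\Xi,\hat\rho_F-\rho\rangle+\frac{h^2}2+h|\langle\Xi,A_0\rangle|+2\sqrt{2r}\,h\tau\Lambda^2. \tag{5.7}$$

*Step 3: from fit to error.* Let $t^2:=\mathbb Eh^2$. By the Cauchy–Schwarz inequality, the last two terms of (5.7) have total expectation at most $\sigma t+C\sqrt r\,\Phi t$. By (5.2), this is at most $C\Phi^{1/2}t$.

Next, apply Theorem 1 to $\hat\rho_F\in\mathbb D$. Use the first bound of (2.2) if $\Phi=N\varepsilon^2$, and the second if $\Phi=r^{1/3}\varepsilon^{4/3}$. In both cases, (4.1) and (5.2) give

$$\mathbb E\langle\Xi,\hat\rho_F-\rho\rangle\le C(\Phi^{1/2}t+\Phi^{3/4}t^{1/2}).$$

Together with (5.5) and (5.7), this shows that

$$\Phi\le C(t^2+\Phi^{1/2}t+\Phi^{3/4}t^{1/2}).$$

Hence $t^2\ge c\Phi$. □

Taking $F=0$ completes the proof of (1.4).

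## 6. Lower bounds for systems with many parts

This section concerns the unpenalized estimator in the limit $n\to\infty$. The role of the tangent cone in this limit is well known for Gaussian noise (Oymak and Hassibi [11]). We need the following version.

**Lemma 2.** *Let $\hat\rho'$ be the projection of $Z$ onto a closed convex set $\mathbb D'\ni\rho$, and let $\mathcal C$ be the closure of $\bigcup_{t>0}t(\mathbb D'-\rho)$. If $\mathcal C$ contains a real linear space $\mathcal L$ orthogonal to $\rho$, then*

$$\liminf_{n\to\infty}\sigma^{-2}\mathbb E\|\hat\rho'-\rho\|_2^2\ge\dim\mathcal L.$$

*Proof.* The matrix $\sigma^{-1}(\hat\rho'-\rho)$ is the projection of $\sigma^{-1}\Xi$ onto $\sigma^{-1}(\mathbb D'-\rho)$. These sets increase to a dense subset of $\mathcal C$. The projections onto them thus converge pointwise to $P_{\mathcal C}$, and, being 1-Lipschitz, locally uniformly. Also, $\sigma^{-1}\Xi$ converges in law to a centered Gaussian matrix $G$, whose projection onto $\mathcal L$ is standard by (2.1). Finally,

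$$\|P_{\mathcal C}G\|_2=\sup\{\langle G,A\rangle:A\in\mathcal C,\ \|A\|_2\le1\}\ge\|P_{\mathcal L}G\|_2,$$

and Fatou's lemma applies. □

For two parts, the risk is at most $C\sigma^2dr^2$. The next result shows that this quadratic law fails already for six parts. The construction was suggested by Ruzsa's examples of sets with $A+B$ small and $A+2B$ large, in which $A$ is the union of a structured part and a generic part.

**Theorem 5.** *Let $k=2s$ with $s$ odd, and let $d=2q^s$ with $q$ a power of 2. There is a separable state $\rho$ whose rank $r$ satisfies $q^{s^2}\le r\le4^s(2q)^{s^2}$ and for which*

$$\liminf_{n\to\infty}\sigma^{-2}\mathbb E\|\hat\rho-\rho\|_2^2\ge2q^{(5s^2+s)/2}\ge c_k\,r^{5/2}d^{1/2},$$

*where $c_k>0$ depends only on $k$.*

*Proof.* Write $s=2j+1$ and $\gamma(t):=(1,t,\dots,t^{q-1})$. The parameters are a complex $s\times s$ array $t=(t_{li})$ and vectors $w_1,\dots,w_s\in\mathbb C^{q^{j+1}}$. Regard $\mathbb C^{q^s}\oplus\mathbb C^{q^{j+1}}$ as a subspace of $\mathbb C^d$, and let $e$ be a coordinate vector of its second summand. To column $i$ and row $l$ of the array, attach

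$$z_i:=\Bigl(\bigotimes_l\gamma(t_{li})\Bigr)\oplus w_i,\qquad u_l:=\Bigl(\bigotimes_i\gamma(t_{li})\Bigr)\oplus0.$$

For $\alpha\in\mathbb C^s$, consider the nonzero product vector

$$x(t,w,\alpha):=\bigotimes_iz_i\otimes\bigotimes_l(e+\alpha_lu_l)=\sum_{J\subset[s]}\alpha^Jx_J(t,w),$$

where $[s]:=\{1,\dots,s\}$ and $\alpha^J:=\prod_{l\in J}\alpha_l$. Let $\mathcal Y$ consist of the normalizations of those vectors for which at most $j$ of the $\alpha_l$ are nonzero. Let $\rho$ be a mixture, with positive weights, of the states $xx^*$ for $x$ in a countable dense subset of $\mathcal Y$.

Let $E_J$ be the span of all values of $x_J$. These spaces are mutually orthogonal, and the range of $\rho$ is $\sum_{|J|\le j}E_J$. Every nonzero coordinate of $x_J$ is a monomial in $(t,w)$, so $\dim E_J$ is the number of distinct monomials that occur. Choosing the first summand of every $z_i$, or the second summand of every $z_i$, gives respectively

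$$\dim E_\emptyset\ge q^{s^2},\qquad\dim E_{[s]}\ge q^{s^2+s(j+1)}. \tag{6.1}$$

Now let $|J|\le j$, and consider the coordinates of $x_J$ in which the second summand of $z_i$ is chosen exactly for $i\in T$. They do not involve $t_{li}$ with $l\notin J$ and $i\in T$, and every other $t_{li}$ has exponent less than $2q$. The number of such monomials is at most

$$(2q)^{s^2-(j+1)|T|}q^{(j+1)|T|}\le(2q)^{s^2}.$$

Summing over $J$ and $T$ gives the upper bound on $r$. The lower bound follows from (6.1).

We next find a large linear space in the tangent cone $\mathcal C$ of $\mathbb D$ at $\rho$. Suppose $W\in\mathbb H_m$ satisfies $\langle W,S-\rho\rangle\ge0$ for all $S\in\mathbb D$, and put $W':=W-\langle W,\rho\rangle I$. The form $x^*W'x$ is nonnegative on product vectors. Since $\langle W',\rho\rangle=0$, it vanishes on $\mathcal Y$. For fixed $t,w$, the polynomial

$$g(\alpha):=x(t,w,\alpha)^*W'x(t,w,\alpha)=\sum_{J,J'}c_{J,J'}\bar\alpha^J\alpha^{J'},\qquad c_{J,J'}:=x_J^*W'x_{J'},$$

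is therefore nonnegative, and $c_{J,J}=0$ for $|J|\le j$.

If $g\not\equiv0$, its lowest homogeneous part $g_0$ is nonnegative and nonzero. So is the average of $g_0$ over the phases of $\alpha_1,\dots,\alpha_s$, which equals

$$\sum_{2|J|=\deg g_0}c_{J,J}|\alpha^J|^2.$$

Hence $\deg g_0\ge2j+2>s$. In all cases, then, $c_{\emptyset,[s]}=0$. Since $x_\emptyset\perp x_{[s]}$, this means that $\mathrm{tr}(Wx_{[s]}x_\emptyset^*)=0$ for all $t,w$.

Monomials in $(t,w)$ and their conjugate variables are linearly independent. Therefore the matrices $x_{[s]}x_\emptyset^*$ span, over $\mathbb C$, all operators $A$ from $E_\emptyset$ to $E_{[s]}$. For each such $A$, we have shown that $A+A^*$ is orthogonal to the dual cone of $\mathcal C$. By the bipolar theorem, $A+A^*\in\mathcal C$. These matrices are orthogonal to $\rho$ and form a real space of dimension $2\dim E_\emptyset\dim E_{[s]}$. The result follows from (6.1) and Lemma 2. □

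In this example, $r$ is of order $d^{k/2}$ for fixed $k$. Letting $q\to\infty$ with $k$ large, we see that a risk bound $C_k\sigma^2d^\beta r^\alpha$, with fixed $\beta$ and fixed $\alpha<5/2$, cannot hold for all $k$. By Corollary 1, it does hold with $\alpha=3$ and $\beta=1$.

Finally, a small enlargement of $\mathcal X$ makes the cost of convexity exponential in the number of parts, already at rank one.

**Proposition 1.** *Let $d=2$. Let $\mathcal X'$ be the closure of the set of unit vectors that are sums of two product vectors, and let $\hat\rho'$ be the projection of $Z$ onto $\mathbb D':=\mathrm{conv}\{xx^*:x\in\mathcal X'\}$. The minimax risk over the rank one states of $\mathbb D'$ is at most $C\sigma^2k\log k$ for all $n$. At every pure product state $\rho$, however,*

$$\liminf_{n\to\infty}\sigma^{-2}\mathbb E\|\hat\rho'-\rho\|_2^2\ge2(2^k-1).$$

*Proof.* The rank one states of $\mathbb D'$ are the matrices $xx^*$ with $x\in\mathcal X'$. Estimate $\rho$ by one of them closest to $Z$. Argue as in Corollary 2, applying Theorem 2 to $(y+z)(y+z)^*-\rho$ for product vectors $y,z$, with $p=8k$, $q=2k$ and $\nu=2$. This gives the first claim when $\sigma^2k\log k\le1$, and otherwise the claim is trivial.

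Now let $\rho=y_1y_1^*$ with $y_1\in\mathcal X$, and complete $y_1$ to an orthonormal product basis $y_1,\dots,y_m$. For $i\ge2$, $\zeta\in\mathbb C$ and real $t$, the normalization of $y_1+t\zeta y_i$ belongs to $\mathcal X'$. Differentiating at $t=0$ shows that the tangent cone contains $\zeta y_iy_1^*+\bar\zeta y_1y_i^*$. Being a convex cone, it contains the real span of these matrices, which has dimension $2(m-1)$ and is orthogonal to $\rho$. Lemma 2 applies. □

For this constraint set and $r=1$, the first term of (1.2) is thus attained up to its logarithm as $n\to\infty$, although the pure states in question depend on only $O(\log m)$ parameters.
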